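# Balancing a Learned Score under Adversarial Enrollment: Efficiency without Selection Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** When patients are sampled independently from one population, balancing a learned prognostic score can make the unadjusted difference in means efficient. Balancing also makes assignments predictable, and a recruiter who exploits this can make the estimator inconsistent. We ask whether precision by design is possible when neither the learner nor the enrollment is trusted. For $n$ units with bounded outcomes and $2\le K\le\sqrt n$, we construct a $K$-stage design that achieves it. For every learner and every recruiter who knows the assignment probabilities, the bias of the difference in means is $O(\log K/\sqrt{nK})$. Its normalized mean squared error exceeds the score-adjusted benchmark by at most $O(\log K/\sqrt K)$. A lower bound over all designs shows that the minimax excess is $\min(K,\sqrt n)^{-1/2}$ up to logarithmic factors. The excess can therefore vanish exactly when the number of stages diverges, and its best rate is $n^{-1/4}$ up to such factors. Under independent sampling and consistent learning, the same design attains the oracle variance.

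*Keywords:* Difference-in-means estimator; selection bias; multi-stage design; oracle inequality; minimax lower bound.

## 1 Introduction

Covariate-adaptive randomization moves the use of covariates from the analysis of a trial to its design. Ma et al. (2024) showed that it is enough to balance one scalar function, the average $m(X)$ of the two centered outcome regressions. The difference in means then attains the variance $V^*$ of Hahn (1998). Zhang, Ma and Xin (2026) learn this function from a pilot and balance the learned score with the biased coin of Efron (1971). Their inference remains valid when the learner is inconsistent.

That robustness depends on the sampling model. A biased coin gives the estimator a drift. With independent and identically distributed (i.i.d.) patients, this drift is a fixed multiple of the drift of the score imbalance, so controlling the imbalance controls both. The proportionality fails if the population changes, or if enrollment responds to the assignment probabilities. The second failure is the selection bias of Blackwell and Hodges (1957), which is usually treated as a cost of balance.

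Can the unadjusted estimator keep the precision of a learned score when both the score and the patients are chosen adversarially? We show that it can, provided the design keeps examining outcomes, and we determine how often it must do so. There are three contributions.

1. On the methodological side, we give a $K$-stage design that balances the gap between the difference in means and an exactly unbiased adjusted estimator. The design relies less on the score as the gap grows. It requires no model for enrollment and no property of the learner.
2. On the theoretical side, we prove a finite-sample oracle inequality with leading constant one, uniformly over adaptive recruiters. As $K\to\infty$, the worst-case bias is $o(n^{-1/2})$, which even simple randomization does not achieve. We also give confidence intervals.
3. On optimality, we prove a lower bound for all designs that matches the upper bound up to logarithmic factors. It rules out every design with a bounded number of stages. It also shows that more than $\sqrt n$ stages cannot improve the exponent.

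Three lines of work are closest to ours.

The first makes covariate-adaptive randomization safer under i.i.d. sampling. Zhao and Hu (2026) trace variance inflation to the use of a sign in the coin. Zhang (2026a) and Tao and Zhang (2026) remove the inflation, and Zhang (2026b) reduces predictability. These procedures do not use outcomes, so our lower bound applies to them with $K=1$.

The second balances arbitrary sequences of units. Harshaw et al. (2024) work offline. Arbour et al. (2022) work online, and they explicitly consider an adversary who cannot react to assignments. Our adversary can.

The third uses outcomes adaptively for a fixed sequence of units (Dai et al. 2023; Chen et al. 2025). It obtains regret bounds for inverse-probability-weighted estimators, whose weights remove bias at the analysis stage. Here the design itself must remove it. Bather (1995) showed that adapting to responses can create selection bias, whereas we use responses to eliminate it.

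Section 2 formulates the problem and Section 3 defines the design. Section 4 states the main results, Section 5 treats recalibration of the score, and Section 6 concludes. All proofs are in the Supplementary Material.

## 2 Preliminaries

Unit $i=1,\dots,n$ has covariates $X_i$, potential outcomes $Y_i(1),Y_i(0)$, and assignment $T_i\in\{0,1\}$. Write
$$S_i=2T_i-1,\qquad \mu_i=\frac{Y_i(1)+Y_i(0)}2,\qquad \tau_i=Y_i(1)-Y_i(0).$$
The observed outcome is $Y_i=\mu_i+S_i\tau_i/2$. Before assignment, a learner announces a score $f_i$ that is meant to predict $\mu_i$. The estimand is the average effect among enrolled units, $\bar\tau=n^{-1}\sum_i\tau_i$.

A *design with $K$ stages* divides the units into $K$ consecutive groups of prespecified sizes. It treats unit $i$ with probability $(1+a_i)/2$. Here $a_i\in[-1,1]$ may be any function of the covariates and scores up to unit $i$, the earlier assignments, and the outcomes of completed stages. Ordinary covariate-adaptive randomization has $K=1$. The designs of Zhang, Ma and Xin (2026) have $K=2$ or another fixed $K$.

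**Assumption 1.** A *recruiter* chooses $(X_i,f_i,Y_i(1),Y_i(0))$ with $f_i,Y_i(1),Y_i(0)\in[-1,1]$. The choice may depend on the design, the entire past, and private randomness. The coin for unit $i$ is tossed afterwards.

The recruiter can thus compute $a_i$ before choosing the outcomes. Letting the recruiter choose $f_i$ covers every learner and every updating schedule. Let $\mathcal F_i$ be the full history through unit $i$. Let $E_i$ and $\operatorname{Var}_i$ condition on everything that precedes the $i$th coin toss, including the choice of unit $i$. The letter $C$ denotes absolute constants, which may change from line to line.

The estimator is the difference in arm means $\hat\tau=\bar Y_1-\bar Y_0$ over all $n$ units. An empty arm has mean zero. With $\bar S=n^{-1}\sum_iS_i$,
$$n\hat\tau\,(1-\bar S^2)=2\sum_iS_iY_i-2\bar S\sum_iY_i. \tag{1}$$

Under simple randomization, the adjusted estimator $(2/n)\sum_iS_i(Y_i-f_i)$ has error $(2/n)\sum_iS_i(\mu_i-f_i)$. For every recruiter, $n$ times its mean squared error therefore equals
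$$B_n=\frac4n\sum_{i=1}^nE(\mu_i-f_i)^2 .$$
We use $B_n$, evaluated on the units actually enrolled, as the benchmark. The *excess risk* of a design against a recruiter, and its minimax value, are
$$\mathcal R=nE(\hat\tau-\bar\tau)^2-B_n,\qquad \mathcal R^*_{n,K}=\inf_{\text{designs with at most $K$ stages}}\ \sup_{\text{recruiters}}\mathcal R .$$
Thus $\mathcal R^*_{n,K}$ is the price of using the score in the design instead of the analysis.

The usual sampling model is a special case.

**Assumption 2.** The triples $(X_i,Y_i(1),Y_i(0))$ have a common law that does not depend on $n$, and the $i$th is independent of $\mathcal F_{i-1}$. The score $f_i$ is a function of $X_i$ and $\mathcal F_{i-1}$.

In this case put $\tau=E\tau_1$ and $m^\circ(x)=E(\mu_1\mid X_1=x)$, so that $m=m^\circ-E\mu_1$. The oracle variance can be written as
$$V^*=\operatorname{Var}(\tau_1)+4E\{\mu_1-m^\circ(X_1)\}^2 .$$
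For a fixed score $\hat m$, Zhang, Ma and Xin (2026) show that Efron's coin gives the asymptotic variance
$$V^*+4E\{m(X)-d\,\hat m(X)\}^2,\qquad d=\frac{E[m(X)\operatorname{sgn}\hat m(X)]}{E|\hat m(X)|}. \tag{2}$$

The following examples, in the manner of Blackwell and Hodges (1957), show what can happen without Assumption 2.

**Proposition 2.1.** *In both examples every $\tau_i$ is zero.*

*(i) Let the scores be independent and uniform on $\{\pm1/2\}$, and balance them by Efron's coin with probability $\rho>1/2$. If $\mu_i=f_i+\eta\operatorname{sgn}(a_i)$ with $0<\eta\le1/2$, then $\hat\tau\ge\eta(2\rho-1)-o_p(1)$.*

*(ii) Use simple randomization with $n$ even. Let $\mu_i=0$ for $i\le n/2$ and $\mu_i=-\operatorname{sgn}(\sum_{j\le n/2}S_j)$ afterwards. Then $\sqrt n\,E\hat\tau\to\pi^{-1/2}$.*

## 3 Multi-stage Randomization Framework

Fix $1\le K\le\sqrt n$. Let $M_k=\lceil kn/K\rceil$, and let stage $k$ consist of the units $\mathcal I_k=\{M_{k-1}+1,\dots,M_k\}$. Put
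$$L=\lceil n/K\rceil,\qquad \gamma=\frac1{8\sqrt L},\qquad \lambda=\frac{\gamma}{12}.$$
Then $|\mathcal I_k|\le L$, $M_k\ge kL/2$ and $K\le L$.

The design carries three numbers between stages: an allocation offset $p_k$, a center $c_k$, and a gap $G_k$. All three start at zero. In stage $k$, write $(p,c,G)=(p_{k-1},c_{k-1},G_{k-1})$ and proceed as follows.

(a) Compute the weight given to the score,
$$w=\{1+K^{-1}\sinh(\lambda|G|)\}^{-1}.$$

(b) When unit $i\in\mathcal I_k$ arrives, set
$$h_i=w(f_i-c),\qquad a_i=p-\gamma\operatorname{sgn}(G)\,h_i ,$$
with $\operatorname{sgn}(0)=0$. Treat the unit with probability $(1+a_i)/2$.

(c) Once the outcomes of the stage are available, set $G_k=G+\sum_{i\in\mathcal I_k}(U_i-A_i)$, where
$$U_i=\frac{S_i(Y_i-c)}{1+pS_i},\qquad A_i=\frac{S_i(Y_i-z_i)}{1+a_iS_i},\qquad z_i=c+h_i .$$

(d) Let $\bar S_k$, $\bar Y_{1,k}$ and $\bar Y_{0,k}$ be the mean sign and the arm means of the first $M_k$ units. Let $p_k$ be $\bar S_k$ truncated to $[-1/4,1/4]$, and set
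$$c_k=\tfrac12(1-p_k)\bar Y_{1,k}+\tfrac12(1+p_k)\bar Y_{0,k}.$$

Always $|c|\le1$, $|z_i|\le1$, $|h_i|\le2$ and $|a_i|\le1/2$. The first stage is simple randomization, and it can serve as a pilot with $f_i=0$.

The sum of the $U_i$ is a linearization of $n\hat\tau/2$. The $A_i$ define
$$\tilde\tau=\frac2n\sum_{i=1}^nA_i,$$
the augmented inverse-probability-weighted estimator familiar from adaptive experiments (see Hadad et al. 2021). So $G_k$ measures the disagreement between an unadjusted and an adjusted analysis.

**Remark 3.1.** With fair coins and $p=0$, the increment $U_i-A_i$ is $S_ih_i$, and $G_k$ is the usual score imbalance. With biased coins, $G_k$ also accumulates an estimate of the bias that the coin has introduced. If the score predicts well, step (b) pushes $G_k$ toward zero. If the recruiter turns that push around, $|G_k|$ grows and step (a) shrinks the score.

**Remark 3.2.** The offset $p$ slightly favors the arm that is already larger, as a Pólya urn does. This protects the random denominators of $\hat\tau$, which the recruiter exploits in Proposition 2.1(ii).

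## 4 Theoretical Properties

Throughout, let $\epsilon_K=K^{-1/2}\log(2K)$.

### 4.1 Properties under Arbitrary Enrollment

The first result shows that the two analyses agree, and that forcing them to agree costs little precision.

**Theorem 4.1.** *Under Assumption 1, the design of Section 3 satisfies the following for all $n$ and $1\le K\le\sqrt n$.*

*(i) $nE(\hat\tau-\tilde\tau)^2\le C\epsilon_K^2$.*

*(ii) $\sqrt n\,|E(\hat\tau-\bar\tau)|\le C\epsilon_K$.*

*(iii) $nE(\hat\tau-\bar\tau)^2\le B_n+C\epsilon_K$.*

With $K=\lfloor\sqrt n\rfloor$, the bias is $O(n^{-3/4}\log n)$ against every recruiter.

**Remark 4.1.** The proof uses the hyperbolic cosine potential of Spencer (1977). The weight $w$ is chosen so that the recruiter's choice of $\mu_i$ cancels between the change in potential and the change in variance. Choosing a forecast to neutralize the opponent's next move is the idea of defensive forecasting (Vovk et al. 2005).

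A recruiter can make the variance depend on the current error, so $\hat\tau$ need not be asymptotically normal. A wider interval remains valid. Define
$$\hat V=\frac1n\sum_{i=1}^n(2A_i-\tilde\tau)^2 .$$

**Theorem 4.2.** *Fix $\alpha\in(0,1)$ and a planning value $v>0$ for the variance. Let $K\to\infty$ with $K\le\sqrt n$. Uniformly over recruiters satisfying Assumption 1, the interval*
$$\hat\tau\pm\frac{v+\hat V}{2\sqrt v}\sqrt{\frac{2\log(2/\alpha)}n}$$
*covers $\bar\tau$ with probability at least $1-\alpha-o(1)$.*

When $\hat V=v$ and $\alpha=0.05$, the usual multiplier $1.96$ becomes $2.72$.

### 4.2 Minimax Optimality

The next theorem covers all designs, including those with unequal stages and sequential balancing within stages.

**Theorem 4.3.** *There are absolute constants $C$ and $n_*$ such that, for all $n\ge n_*$ and $1\le K\le n$,*
$$\frac1{C\sqrt{\kappa\log(2\kappa)}}\ \le\ \mathcal R^*_{n,K}\ \le\ \frac{C\log(2\kappa)}{\sqrt\kappa},\qquad \kappa=\min(K,\sqrt n).$$
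*In particular, $\mathcal R^*_{n,K_n}\to0$ if and only if $K_n\to\infty$. If each outcome is seen before the next assignment, the minimax excess risk is $n^{-1/4}$ up to logarithmic factors.*

**Remark 4.2.** The rate has the following informal explanation. Keeping the score imbalance near a level $b$ requires coin biases of order $1/b$. The recruiter has three responses.

- Making the less likely arm noisier adds $1/b$ to the excess risk.
- Withdrawing the score when the imbalance has the same sign as the unobservable error adds $b/\sqrt n$.
- Exploiting the coin for one whole stage, and then withdrawing the score, adds $L/(b\sqrt n)$.

The sum of these costs is at least of order $n^{-1/4}+K^{-1/2}$.

### 4.3 Properties under Independent Sampling

The protection has no first-order cost when enrollment is honest. Let
$$\mathcal E_n=\frac1n\sum_{i=1}^nE\{f_i-m^\circ(X_i)\}^2 .$$

**Theorem 4.4.** *Under Assumptions 1 and 2, the design of Section 3 satisfies*
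$$nE(\hat\tau-\tau)^2\le V^*+4\mathcal E_n+C\epsilon_K .$$
*If also $V^*>0$, $K\to\infty$ and $\mathcal E_n\to0$, then $\sqrt n(\hat\tau-\tau)\xrightarrow{d}N(0,V^*)$ and $\hat V\xrightarrow{p}V^*$. Hence the Wald interval based on $\hat\tau$ and $\hat V/n$ has asymptotically exact coverage for $\tau$.*

## 5 Extension to Recalibrated Scores

Since the score in Theorem 4.1 is arbitrary, it can be recalibrated during the trial. Suppose that unit $i$ arrives with a vector $x_i\in[-1,1]^J$ of candidate scores. Fix a compact convex set $\mathcal B\subset\mathbb R^J$ and a point $\beta_1\in\mathcal B$. In stage $k$, let $f_i$ be $\beta_k^\top x_i$ truncated to $[-1,1]$. After the stage, take the projected gradient step of Zinkevich (2003):
$$\beta_{k+1}=\Pi_{\mathcal B}\{\beta_k-K^{-1/2}\nabla F_k(\beta_k)\},\qquad F_k(\beta)=\frac1L\sum_{i\in\mathcal I_k}(Y_i-\beta^\top x_i)^2 .$$

**Corollary 5.1.** *Under Assumption 1, with $C'$ depending only on $J$ and $\mathcal B$,*
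$$nE(\hat\tau-\bar\tau)^2\le\min_{\beta\in\mathcal B}\frac4n\sum_iE(\mu_i-\beta^\top x_i)^2+C'\epsilon_K .$$
*If Assumption 2 also holds and $x_i$ is a fixed function of $X_i$, then*
$$nE(\hat\tau-\tau)^2\le V^*+4\min_{\beta\in\mathcal B}E\{m^\circ(X_1)-\beta^\top x_1\}^2+C'\epsilon_K .$$

For example, take $x_i=(1,\hat m(X_i))$ for a fixed score with $|\hat m|\le1$, and let $\mathcal B$ contain $(E\mu_1,d)$ and $(E\mu_1,0)$. As $K\to\infty$, the limiting risk is no larger than (2). It is also no larger than the variance $V^*+4Em^2(X)$ under simple randomization.

## 6 Conclusion

A design can give the difference in means the precision of a learned score while making its selection bias negligible. Doing so against every recruiter requires a diverging number of looks at the outcomes, and any rate of divergence suffices.

The bounds in Theorem 4.3 differ by a factor of $\log^{3/2}(2\kappa)$, which we have not removed. We assume bounded outcomes that are available at the end of each stage. The constants $\gamma$ and $\lambda$ were chosen to simplify the proof, and we have not studied the design numerically. Practical tuning and longer outcome delays remain to be investigated.

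---

# Supplementary Material

We use the following known facts.

- **(F1)** A sum of $j$ martingale differences bounded by one has $L_q$ norm at most $C\sqrt{qj}$ for $q\ge2$. This follows from the Azuma–Hoeffding inequality.
- **(F2)** A Beta variable $B$ whose parameters sum to $s$ satisfies $Ee^{u(B-EB)}\le e^{u^2/\{8(s+1)\}}$ for all real $u$ (Marchal and Arbel 2017). Hence $\|B-EB\|_q\le C\sqrt{q/s}$.
- **(F3)** For a finite martingale difference sequence $(d_i)$ and $y>0$, we have $y\,P\{(\sum_id_i^2)^{1/2}\ge y\}\le C\,E|\sum_id_i|$ (Burkholder 1966).

## A Auxiliary Lemmas with Proofs

Both lemmas concern the design of Section 3 under Assumption 1.

### A.1 Lemma A.1

The first lemma linearizes the difference in means and shows that the coins are nearly fair.

**Lemma A.1.** *We have $\|n\hat\tau/2-\sum_iU_i\|_2\le C\sqrt L\log(2K)$. Moreover, $E|p_k|\le C\epsilon_K$ and $E|a_i|\le C\epsilon_K$ for all $k$ and $i$.*

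*Proof.* Define
$$W=\sum_{k=1}^K\frac1{M_k}\Big|\sum_{i\in\mathcal I_k}(S_i-p_{k-1})\Big| .$$
The variables $S_i-a_i$ are bounded martingale differences, and $|a_i-p_{k-1}|\le L^{-1/2}/4$ in stage $k$. By (F1), each inner sum has $L_8$ norm at most $C\sqrt L$. Since $M_k\ge kL/2$,
$$\|W\|_8\le CL^{-1/2}\log(2K). \tag{A.1}$$

With $\bar S_0=0$, we have $\bar S_k-\bar S_{k-1}=M_k^{-1}\sum_{i\in\mathcal I_k}(S_i-\bar S_{k-1})$. On $\{W\le1/4\}$, induction on $k$ shows that truncation never occurs. On that event $p_k=\bar S_k$ and $\sum_k|p_k-p_{k-1}|=W$. Off that event, $|p_k|\le1/4<W$. So $|p_k|\le W$ always, and the last two assertions follow from (A.1) and $L\ge K$.

Let $\hat\tau_k=\bar Y_{1,k}-\bar Y_{0,k}$, with both means zero at $k=0$. On $\{W\le1/4\}$, the arms contain $M_k(1\pm p_k)/2$ units after stage $k$. Updating the two means gives
$$\frac{M_k\hat\tau_k-M_{k-1}\hat\tau_{k-1}}2=\sum_{i\in\mathcal I_k}\Big\{\frac{\hat\tau_{k-1}}2+\frac{S_i(Y_i-\bar Y_{T_i,k-1})}{1+p_kS_i}\Big\}.$$
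The definition of the center gives $\bar Y_{T_i,k-1}-c_{k-1}=S_i(1+p_{k-1}S_i)\hat\tau_{k-1}/2$. Therefore the summand becomes exactly $U_i$ when $p_k$ is replaced by $p_{k-1}$. This replacement changes it by at most $4|p_k-p_{k-1}|$. Summing over stages,
$$\Big|\frac{n\hat\tau}2-\sum_iU_i\Big|\le4LW\quad\text{on }\{W\le1/4\}.$$
The right side has $L_2$ norm at most $C\sqrt L\log(2K)$.

On the complement, the left side is at most $4n$. By (A.1), $n\le L^2$ and $K\le L$,
$$4n\,P(W>1/4)^{1/2}\le CnL^{-2}\log^4(2K)\le C\sqrt L\log(2K).\qquad\square$$

### A.2 Lemma A.2

The second lemma controls both the gap and the loss from shrinking the score.

**Lemma A.2.** *We have $\|G_K\|_2\le C\sqrt L\log(2K)$ and*
$$\sum_iE(\mu_i-z_i)^2\le\sum_iE(\mu_i-f_i)^2+Cn\epsilon_K .$$

*Proof.* Fix a stage $k$. Write $E'=E(\cdot\mid\mathcal F_{M_{k-1}})$, $g_i=f_i-c$ and $\Gamma=G_k-G$. In Steps 1–3, sums run over $\mathcal I_k$.

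*Step 1: Drift of the gap.* We have $U_i-A_i=\xi_i+\eta_i$, where
$$\xi_i=\frac{S_ih_i}{1+a_iS_i},\qquad \eta_i=\frac{(a_i-p)(Y_i-c)}{(1+pS_i)(1+a_iS_i)} .$$
Since $|p|\le1/4$ and $|a_i|\le1/2$,
$$E_i\xi_i=0,\qquad |\xi_i|\le4,\qquad E_i\xi_i^2\le\tfrac43h_i^2,\qquad |\eta_i|\le L^{-1/2}|h_i| .$$
Also $E_i\eta_i=(a_i-p)(\mu_i-c-p\tau_i/2)/(1-p^2)$. It follows that
$$E'\Gamma=-\gamma w\operatorname{sgn}(G)\,E'\sum g_i(\mu_i-c+r_i),\qquad\text{where } |r_i|\le2|p| . \tag{A.2}$$

*Step 2: Fluctuation of the gap.* Let $\psi(y)=\cosh y-1$. The addition formula and the inequality $|\sinh y-y|\le\psi(y)$ give
$$\cosh(x+y)\le\cosh x+y\sinh x+2\psi(y)\cosh x . \tag{A.3}$$
Also $\psi(y)\le3y^2/4$ for $|y|\le1$.

Put $Z_j=2\lambda\sum_{i\in\mathcal I_k,\,i\le j}\xi_i$. Apply (A.3) with $x=Z_{j-1}$ and $y=2\lambda\xi_j$:
$$E_j\psi(Z_j)\le\psi(Z_{j-1})+8\lambda^2h_j^2\{1+\psi(Z_{j-1})\}\le(1+32\lambda^2)\psi(Z_{j-1})+8\lambda^2h_j^2 .$$
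Since $e^{32\lambda^2L}\le9/8$, iteration gives $E'\psi(2\lambda\sum\xi_i)\le9\lambda^2E'\sum h_i^2$.

By Cauchy–Schwarz, $|\sum\eta_i|\le(\sum h_i^2)^{1/2}\le2\sqrt L$. Hence $\psi(2\lambda\sum\eta_i)\le3\lambda^2\sum h_i^2$. Convexity of $\psi$ now yields
$$E'\psi(\lambda\Gamma)\le6\lambda^2w^2E'\sum g_i^2 . \tag{A.4}$$

*Step 3: Cancellation.* Define
$$\Phi(x)=\frac{2\cosh(\lambda x)}{K\gamma\lambda},\qquad s=K^{-1}\sinh(\lambda|G|).$$
Apply (A.3) with $x=\lambda G$ and $y=\lambda\Gamma$. Use (A.2), (A.4), $\lambda=\gamma/12$ and $K^{-1}\cosh(\lambda G)\le s+K^{-1}$. This gives
$$E'\Phi(G_k)-\Phi(G)\le-2sw\,E'\sum g_i(\mu_i-c+r_i)+2(s+K^{-1})w^2E'\sum g_i^2 .$$
The choice $w=1/(1+s)$ gives $sw=1-w$ and $2sw^2\le1-w^2$. On the other hand,
$$(\mu_i-z_i)^2-(\mu_i-f_i)^2=2(1-w)g_i(\mu_i-c)-(1-w^2)g_i^2 .$$
When the last two displays are combined, the terms in $\mu_i-c$ cancel. Since $|g_i|\le2$,
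$$E'\Big[\Phi(G_k)-\Phi(G)+\sum\{(\mu_i-z_i)^2-(\mu_i-f_i)^2\}\Big]\le8|\mathcal I_k|\,(|p|+K^{-1}).$$

*Step 4: Summation over stages.* We have $\Phi(0)=1536L/K\le Cn\epsilon_K$. Summing over $k$ and using Lemma A.1,
$$E\Phi(G_K)+\sum_{i=1}^nE(\mu_i-z_i)^2\le\sum_{i=1}^nE(\mu_i-f_i)^2+Cn\epsilon_K .$$
As $\Phi\ge0$, this proves the second assertion.

The right side is at most $Cn$, so $E\cosh(\lambda G_K)\le CnK/L\le CK^2$. Hence $P(\lambda|G_K|>x)\le CK^2e^{-x}$ for $x>0$. Integrating this tail gives $\lambda\|G_K\|_2\le C\log(2K)$. $\square$

## B Proofs for Sections 2 and 4

### B.1 Proof of Proposition 2.1

(i) The variable $a_i$ is odd in $f_i$, so $\sum_iS_i$ is a martingale and $\bar S=o_p(1)$. The process $2\sum_{j\le i}S_jf_j$ is Efron's classical imbalance chain. It is $O_p(1)$ and is nonzero at odd times. By (1) and the martingale law of large numbers,
$$\hat\tau=\frac{2\eta}n\sum_i|a_i|+o_p(1).$$
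Finally, $|a_i|=2\rho-1$ for every even $i$.

(ii) Let $\Delta_1$ and $\Delta_2$ be the sums of the signs in the two halves. By (1),
$$n\hat\tau(1-\bar S^2)=|\Delta_1|-\operatorname{sgn}(\Delta_1)\Delta_2 .$$
The right side has mean $E|\Delta_1|\sim\sqrt{n/\pi}$. Also $E|n\hat\tau\bar S^2|\le2$. $\square$

### B.2 Proof of Theorem 4.1

We have $n(\hat\tau-\tilde\tau)/2=(n\hat\tau/2-\sum_iU_i)+G_K$ and $L\le2n/K$. Lemmas A.1 and A.2 therefore give (i).

Direct calculation shows that
$$2A_i-\tau_i=\frac{2S_i(\mu_i-z_i-a_i\tau_i/2)}{1+a_iS_i}.$$
These variables are bounded, and
$$E_i(2A_i-\tau_i)=0,\qquad \big|\operatorname{Var}_i(2A_i)-4(\mu_i-z_i)^2\big|\le C|a_i| . \tag{B.1}$$
Thus $E(\tilde\tau-\bar\tau)=0$, and (ii) follows from (i).

By orthogonality of martingale differences, (B.1), and the two lemmas,
$$nE(\tilde\tau-\bar\tau)^2\le B_n+C\epsilon_K .$$
Both $B_n$ and $\epsilon_K$ are bounded by absolute constants. Part (i) and the triangle inequality in $L_2$ give (iii). $\square$

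### B.3 Proof of Theorem 4.2

All error terms below are uniform over recruiters. Let $V_n=n^{-1}\sum_i\operatorname{Var}_i(2A_i)$. Chebyshev's inequality for bounded martingale differences gives
$$\hat V=V_n+\frac1n\sum_i\tau_i^2-\bar\tau^2+O_p(n^{-1/2})\ge V_n-o_p(1).$$

For fixed real $u$, Taylor expansion gives
$$E_i\,e^{u(2A_i-\tau_i)/\sqrt n}\le\exp\Big\{\frac{u^2\operatorname{Var}_i(2A_i)}{2n}+C_un^{-3/2}\Big\}.$$
By successive conditioning, $E\exp\{u\sqrt n(\tilde\tau-\bar\tau)-u^2V_n/2\}\le1+o(1)$. Apply Markov's inequality for both signs of $u$. For $u,\eta>0$,
$$P\Big\{\sqrt n|\tilde\tau-\bar\tau|>\frac{uV_n}2+\frac{\log(2/\alpha)}u-\eta\Big\}\le\alpha e^{u\eta}+o(1).$$
The margin $\eta$ absorbs the errors from replacing $V_n$ by $\hat V$ and, by Theorem 4.1(i), $\tilde\tau$ by $\hat\tau$. Take $u=\{2\log(2/\alpha)/v\}^{1/2}$ and then let $\eta\downarrow0$. $\square$

### B.4 Proof of Theorem 4.3

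The upper bound is Theorem 4.1(iii) with $\lfloor\kappa\rfloor$ stages.

For the lower bound we allow outcomes and scores in $[-3,3]$. Rescaling to $[-1,1]$ changes the excess risk only by a factor of nine. Fix a design with at most $K$ stages, and let $r$ be the positive part of its worst-case excess risk. For a constant $\Omega\ge16$ chosen at the end, set
$$\ell=\Big\lfloor\frac n{\Omega\kappa}\Big\rfloor,\qquad \delta=r+n^{-1/2}+\frac\ell n .$$
We take $n\ge\Omega^2$, so that $\ell\ge1$. The constants $C$ do not depend on $\Omega$.

In Steps 1–6 we assume $\delta\le\delta_0$, where $\delta_0\le e^{-2}$ is a small absolute constant. Define
$$b=\delta\sqrt{n\log(1/\delta)},\qquad D=n(\hat\tau-\bar\tau),\qquad \mathcal L=D^2-4\sum_i(\mu_i-f_i)^2 .$$
Every recruiter satisfies $E\mathcal L\le n\delta$.

*Step 1: Three recruiters.* Let $\nu=\sqrt n$ and $(1+\theta)/2\sim\mathrm{Beta}(\nu/2,\nu/2)$. This is the least favorable binomial prior of Hodges and Lehmann (1950). Given $\theta$, let $\zeta_1,\dots,\zeta_n$ be independent signs with mean $\theta$. Independently of these and of each other, let $e_i$ be signs with mean $0$ and let $v_i$ be signs with mean $1/2$. All recruiters below use the same variables, and the same independent uniforms generate the coins.

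Put $\sigma_i=-v_i$ if $a_i\ge0$ and $\sigma_i=v_i$ otherwise. Define
$$O_i=\mathbf 1\{S_i=\sigma_i\},\qquad N_i=\sum_{j\le i}O_j,\qquad \theta_i=\frac{\sum_{j\le i}O_j\zeta_j}{N_i+\nu}.$$
Let $\mathcal O_i$ be generated by $(e_j,v_j,S_j,O_j\zeta_j)_{j\le i}$, and put $\alpha_i=E(a_ie_i\mid\mathcal O_{i-1})$.

Unit $i$ has $X_i=f_i$ and
$$\tau_i=\zeta_i,\qquad \mu_i=\chi_ie_i+\tfrac12\sigma_i(\zeta_i-\theta_{i-1}),$$
where $\chi_i\in\{-1,0,1\}$ is $\mathcal O_{i-1}$-measurable. For integers $t\ge n/2$, the recruiters are as follows.

- $\mathsf A$ takes $f_i=e_i$ and $\chi_i=1$ throughout.
- $\mathsf B_t$ follows $\mathsf A$ through unit $t$. It then takes $f_i=\chi_i=0$.
- $\mathsf C_t$, defined for $t+\ell\le n$, follows $\mathsf A$ through unit $t$. It takes $f_i=e_i$ and $\chi_i=\operatorname{sgn}(\alpha_i)$ for $t<i\le t+\ell$. It then takes $f_i=\chi_i=0$.

The observed outcome is $Y_i=\chi_ie_i-\sigma_i\theta_{i-1}/2+\sigma_iO_i\zeta_i$. So all data through unit $i$ are $\mathcal O_i$-measurable. We call $\zeta_j$ *hidden* if $O_j=0$.

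Given $\theta$, the full past and $e_i$, the indicator $O_i$ is independent of $\zeta_i$. It equals one with probability
$$\tfrac12-\tfrac14|a_i|\in[\tfrac14,\tfrac12]. \tag{B.2}$$
This probability depends only on $\mathcal O_{i-1}$ and $e_i$, so the usual conjugate updating applies. Given $\mathcal O_i$, the variable $(1+\theta)/2$ is Beta with mean $(1+\theta_i)/2$ and parameter sum $N_i+\nu$. Given $\mathcal O_i$ and $\theta$, the hidden signs are independent with mean $\theta$.

In particular, $\zeta_i-\theta_{i-1}$ is centered given $(\mathcal O_{i-1},e_i,v_i,S_i)$. Hence
$$E(S_i\mu_i\mid\mathcal O_{i-1})=\chi_i\alpha_i,\qquad 4\sum_iE(\mu_i-f_i)^2\le n+16\ell . \tag{B.3}$$

*Step 2: Biased coins are costly.* Let $Z=\sum_i\zeta_i=n\bar\tau$. The beta-binomial formulas give $E(Z\mid\mathcal O_n)=(n+\nu)\theta_n$ and
$$\operatorname{Var}(Z\mid\mathcal O_n)=(1-\theta_n^2)(n+\nu)(x^{-1}-1),\qquad x=\frac{N_n+\nu+1}{n+\nu+1}.$$
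Since $x^{-1}-1\ge\max(0,3-4x)$,
$$\operatorname{Var}(Z\mid\mathcal O_n)\ge3n-4(N_n+\nu+1)-3n\theta_n^2 .$$
We have $E\theta_n^2\le E\theta^2=1/(\nu+1)$. By (B.2), $4EN_n=2n-\sum_iE|a_i|$. Therefore
$$E\operatorname{Var}(Z\mid\mathcal O_n)\ge n+\sum_iE|a_i|-C\sqrt n .$$

Let $\bar D=E(D\mid\mathcal O_n)$. Since $\hat\tau$ is $\mathcal O_n$-measurable, $ED^2=E\bar D^2+E\operatorname{Var}(Z\mid\mathcal O_n)$. Combine this with (B.3) and $E\mathcal L\le n\delta$. For each recruiter of Step 1,
$$E\bar D^2+\sum_iE|a_i|\le Cn\delta,\qquad E\mathcal L\ge-Cn\delta . \tag{B.4}$$

*Step 3: Linearization.* We show that each recruiter of Step 1 satisfies
$$E\Big|D-2\sum_iS_i\mu_i\Big|\le Cb . \tag{B.5}$$
Use (1), together with $2\sum_iS_iY_i=2\sum_iS_i\mu_i+Z$ and $n\hat\tau=\bar D+(n+\nu)\theta_n$. This gives
$$D-2\sum_iS_i\mu_i=\bar S^2\bar D+\bar S^2\,\Xi_1-\bar S\,\Xi_2,$$
where $\Xi_1=(n+\nu)\theta_n-n\theta$ and
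$$\Xi_2=\sum_i(2Y_i-S_i\theta)=\sum_i\{2\chi_ie_i+(\sigma_i+S_i)(\zeta_i-\theta)\}+\sum_i\sigma_i(\theta-\theta_{i-1}).$$

By (B.4), $E|\bar S|\le n^{-1/2}+n^{-1}\sum_iE|a_i|\le C\delta$. Since $|\bar S|\le1$, Cauchy–Schwarz gives $E(\bar S^2|\bar D|)\le C\delta\sqrt n$.

By (B.2), $N_i$ stochastically dominates a Binomial$(i,1/4)$ variable, so $P(N_i<i/8)\le e^{-i/32}$. Applying (F2) to the posterior gives, for $q\ge2$ and $i\ge1$,
$$\|\theta-\theta_i\|_q\le C\sqrt{q/i}+2e^{-i/(32q)}\le C\sqrt{q/i}.$$
The first sum in $\Xi_2$ is a martingale with bounded increments given $\theta$. By (F1) and Minkowski's inequality, $\|\Xi_1\|_q+\|\Xi_2\|_q\le C\sqrt{qn}$. Hölder's inequality with $q=\log(1/\delta)$ then gives
$$E|\bar S\,\Xi_j|\le C\sqrt{qn}\,(E|\bar S|)^{1-1/q}\le Cb,\qquad j=1,2 .$$
This proves (B.5).

*Step 4: Switching recruiters barely moves the estimate.* Let $\mathsf R$ be $\mathsf B_t$ or $\mathsf C_t$. We show that
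$$E\big|E(D^{\mathsf R}-D^{\mathsf A}\mid\mathcal O_t)\big|\le C\delta\sqrt n . \tag{B.6}$$
Let $\mathcal G_t=\mathcal O_t\vee\sigma(\theta)$ and $\mathcal K_t=\mathcal G_t\vee\sigma(\zeta_1,\dots,\zeta_t)$. For any $F\in\mathcal K_t$, a recruiter may continue after unit $t$ as $\mathsf R$ on $F$ and as $\mathsf A$ off $F$. Its expected loss is at most $n\delta$, while $E\mathcal L^{\mathsf A}\ge-Cn\delta$ by (B.4). Hence
$$E\{\mathbf 1_F(\mathcal L^{\mathsf R}-\mathcal L^{\mathsf A})\}\le Cn\delta .$$
The same holds with $\mathsf R$ and $\mathsf A$ exchanged. Therefore
$$E\big|E(\mathcal L^{\mathsf R}-\mathcal L^{\mathsf A}\mid\mathcal K_t)\big|\le Cn\delta . \tag{B.7}$$

Let $H=\sum_{j\le t}(1-O_j)(\zeta_j-\theta)$. A hidden sign affects no observed outcome and no later unit. So $D^{\mathsf R}+H$ and $D^{\mathsf A}+H$ are functions of $\mathcal G_t$ and of the random variables drawn after unit $t$. The same is true of the difference between the two sums $\sum_i(\mu_i-f_i)^2$, because their first $t$ terms agree.

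Given $\mathcal G_t$, the variables drawn after unit $t$ are independent of the hidden signs up to $t$. Expanding the squares gives
$$E(\mathcal L^{\mathsf R}-\mathcal L^{\mathsf A}\mid\mathcal K_t)=Q'-2HQ,\qquad Q=E(D^{\mathsf R}-D^{\mathsf A}\mid\mathcal G_t),$$
for some $\mathcal G_t$-measurable $Q'$. Since $E(H\mid\mathcal G_t)=0$,
$$E(|Q'-2HQ|\mid\mathcal G_t)\ge\max\big\{|Q'|,\ 2|Q|\,E(|H|\mid\mathcal G_t)-|Q'|\big\}\ge|Q|\,E(|H|\mid\mathcal G_t).$$

Consider the $\mathcal G_t$-measurable event $\{|\theta|\le1/2,\ t-N_t\ge n/8\}$. On it, $E(H^2\mid\mathcal G_t)\ge n/C$ and $E(H^4\mid\mathcal G_t)\le Cn^2$. Hölder's inequality then gives $E(|H|\mid\mathcal G_t)\ge\sqrt n/C$.

By (F2), (B.2) and $t\ge n/2$, the complement of this event has probability at most $Ce^{-\sqrt n/C}$. Also $|Q|\le Cn$. Thus (B.7) gives
$$E|Q|\le C\delta\sqrt n+C\le C\delta\sqrt n,$$
and (B.6) follows by Jensen's inequality.

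*Step 5: The predicted error stays close to a martingale.* Under $\mathsf A$, define
$$\bar D_t=E(D^{\mathsf A}\mid\mathcal O_t),\qquad \Lambda_t=E\Big(2\sum_{i\le t}S_i\mu_i\,\Big|\,\mathcal O_t\Big).$$
By (B.3), the conditional mean of $2\sum_{i\le n}S_i\mu_i$ given $\mathcal O_t$ equals $\Lambda_t$ under $\mathsf B_t$. Therefore (B.5) and (B.6) yield
$$E|\bar D_t-\Lambda_t|\le Cb,\qquad n/2\le t\le n . \tag{B.8}$$

Under $\mathsf C_t$, the same conditional mean equals $\Lambda_t+2E(\sum_{t<i\le t+\ell}|\alpha_i|\mid\mathcal O_t)$. Suppose that the block $(t,t+\ell]$ lies within one stage. The design then sees none of the block's outcomes while assigning its units. So $a_i$, $S_i$ and $\alpha_i$ agree on the block under $\mathsf C_t$ and $\mathsf A$. For such a block, (B.5), (B.6) and (B.8) give
$$\sum_{t<i\le t+\ell}E|\alpha_i|\le Cb\quad\text{under }\mathsf A. \tag{B.9}$$

*Step 6: Fluctuation within one block.* From now on we work under $\mathsf A$. The units after $\lceil n/2\rceil$ contain at least $n/(4\ell)$ disjoint blocks of length $\ell$.

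If $K\le\sqrt n$, discard the blocks that meet more than one stage. There are at most $K\le n/(16\ell)$ of them. If $K>\sqrt n$, keep every block, and note that $\ell\le\sqrt n$. In both cases at least $n/(8\ell)$ blocks remain.

By (B.4) and orthogonality of the increments of $(\bar D_t)$, some remaining block $I=(t,t+\ell]$ satisfies
$$E(\bar D_{t+\ell}-\bar D_t)^2+\sum_{i\in I}E|a_i|\le C\ell\delta . \tag{B.10}$$
For this block, $\sum_{i\in I}E|\alpha_i|\le Cb$. When $K\le\sqrt n$, this is (B.9). When $K>\sqrt n$, it follows from (B.10) and $\ell\delta\le b$.

By (B.3), $d_i=\Lambda_i-\Lambda_{i-1}-2\alpha_i$ is a martingale difference sequence for $(\mathcal O_i)$. By (B.8) and (B.10),
$$E\Big|\sum_{i\in I}d_i\Big|\le C(\sqrt{\ell\delta}+b).$$

Explicitly,
$$\Lambda_i=\sum_{j\le i}\big[2S_je_j+S_j\sigma_j\{O_j\zeta_j+(1-O_j)\theta_i-\theta_{j-1}\}\big].$$
If $O_i=0$, then $\theta_i=\theta_{i-1}$, and so $|\Lambda_i-\Lambda_{i-1}|=2$. By (B.2), with probability at least $1/2$ this happens for at least $\ell/2$ indices in $I$. On that event,
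$$\Big(\sum_{i\in I}d_i^2\Big)^{1/2}+2\sum_{i\in I}|\alpha_i|\ge\sqrt{2\ell}.$$
Apply (F3) to the first term and Markov's inequality to the second. We obtain $\sqrt\ell\le C(\sqrt{\ell\delta}+b)$. If $\delta_0$ is small enough, this gives $\sqrt\ell\le Cb$.

*Step 7: Conclusion.* Put $y=n/\ell$, so that $\Omega\kappa\le y\le2\Omega\kappa$. Since $\delta\ge1/y$, we have $\log(1/\delta)\le\log y$. Step 6 then gives
$$r+n^{-1/2}+y^{-1}=\delta\ge\frac1{C_1\sqrt{y\log y}}$$
for an absolute constant $C_1$. After enlarging $C_1$, the inequality also holds when $\delta>\delta_0$.

Choose $\Omega$ so large that $y^{-1}$ is at most one third of the right side for all $y\ge\Omega$. Because $y\le2\Omega\sqrt n$, the same is true of $n^{-1/2}$ once $n\ge n_*$. Hence
$$r\ge\frac1{3C_1\sqrt{y\log y}},$$
and $y\le2\Omega\kappa$ gives the stated lower bound. $\square$

### B.5 Proof of Theorem 4.4

The variables $2A_i-\tau$ are bounded martingale differences for $(\mathcal F_i)$. Both $f_i$ and $z_i$ are functions of $(\mathcal F_{i-1},X_i)$, and $E(\mu_i\mid\mathcal F_{i-1},X_i)=m^\circ(X_i)$. Hence (B.1) gives
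$$E\{(2A_i-\tau)^2\mid\mathcal F_{i-1}\}=V^*+4E\big[\{z_i-m^\circ(X_i)\}^2\mid\mathcal F_{i-1}\big]+R_i,$$
where $E|R_i|\le C\epsilon_K$ by Lemma A.1.

Subtract $nE\{\mu_1-m^\circ(X_1)\}^2$ from both sides of the inequality in Lemma A.2. This gives
$$\frac1n\sum_iE\{z_i-m^\circ(X_i)\}^2\le\mathcal E_n+C\epsilon_K .$$
Therefore $nE(\tilde\tau-\tau)^2\le V^*+4\mathcal E_n+C\epsilon_K$. Theorem 4.1(i) transfers this bound to $\hat\tau$.

If $\mathcal E_n\to0$ and $K\to\infty$, the average conditional variance converges to $V^*$ in $L_1$. The Lindeberg condition holds by boundedness. The martingale central limit theorem (Hall and Heyde 1980, Corollary 3.1) gives $\sqrt n(\tilde\tau-\tau)\xrightarrow{d}N(0,V^*)$. By Theorem 4.1(i), the same limit holds for $\hat\tau$.

Finally, the martingale law of large numbers gives
$$\hat V=\frac1n\sum_i(2A_i-\tau)^2-(\tilde\tau-\tau)^2\xrightarrow{p}V^* .\qquad\square$$

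## C Proof for Section 5

### C.1 Proof of Corollary 5.1

Fix $\beta\in\mathcal B$. Each $F_k$ is convex, and projection onto $\mathcal B$ does not increase the distance to $\beta$. Therefore
$$F_k(\beta_k)-F_k(\beta)\le\frac{\sqrt K}2\big(\|\beta_k-\beta\|^2-\|\beta_{k+1}-\beta\|^2\big)+\frac{\|\nabla F_k(\beta_k)\|^2}{2\sqrt K}.$$
Sum over $k$ and multiply by $L$:
$$\sum_k\sum_{i\in\mathcal I_k}\big\{(Y_i-\beta_k^\top x_i)^2-(Y_i-\beta^\top x_i)^2\big\}\le\frac{C'n}{\sqrt K}.$$

Each summand is affine in $Y_i$, with bounded coefficients that are fixed before the $i$th coin toss. Also $E_iY_i=\mu_i+a_i\tau_i/2$. By Lemma A.1, replacing $Y_i$ by $\mu_i$ changes the expected sum by at most $C'n\epsilon_K$. Truncating a prediction to $[-1,1]$ does not increase its distance to $\mu_i$. Thus
$$\sum_iE(\mu_i-f_i)^2\le\sum_iE(\mu_i-\beta^\top x_i)^2+C'n\epsilon_K .$$

Theorem 4.1(iii) gives the first assertion. Under the conditions of the second, the same inequality reads $\mathcal E_n\le E\{m^\circ(X_1)-\beta^\top x_1\}^2+C'\epsilon_K$, and Theorem 4.4 applies. $\square$
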